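# Vanishing Empirical Distortion and Shrinking Cells: Exact Occupancy Thresholds for Convex Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider quantizers with convex cells whose distortion on $n$ independent training vectors, drawn from a density on $\mathbb R^d$ with $d\ge2$, tends to zero. We show that cells of diameter greater than $\epsilon$ that contain at least $d$ training vectors hold a vanishing fraction of the training set. A construction, which uses empty cells, shows that $d$ cannot be replaced by $d-1$. When cells are weighted by the source distribution, the exact threshold is two in every dimension. No bound on the number or complexity of the cells is assumed.

*Key words and phrases.* Vector quantization, empirical distortion, shrinking cells, convex partitions, disjoint random simplices.

## 1 Introduction

A vector quantizer is usually designed from a training set, and the distortion its designer observes is the distortion on that set. Many asymptotic results require instead that the cells become small. Examples include Bennett's integral [13] and the consistency of data-driven histograms [11]. Nobel [14] proved that, for convex cells and a source with a density, the cells shrink whenever the distortion tends to zero. Design from finite data is one of his motivations, but his hypothesis concerns the true distortion. This paper determines how far his theorem extends to empirical distortion.

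The usual passage from empirical to true quantities is a uniform law of large numbers, which requires a bound on the complexity of the partitions. Lugosi and Nobel [11] control the number of ways in which the partitions can split $n$ points. For $d\ge3$ and a fixed number $k$ of convex cells, Alon and Onn [2] showed that this number can be of order $n^{d\binom k2}$. Such counting leads to conditions like $k^2\log n=o(n)$, and does not reach quantizers with a bounded number of training vectors per cell.

Some condition is needed, since parallel slabs containing one training vector each give zero empirical distortion. We ask how many training vectors a cell must contain. In general position, the affine hulls of two groups of at most $(d+1)/2$ points are disjoint, which suggests a threshold near $d/2$. On the other hand, a cell containing $d$ training vectors can have zero volume, so Nobel's comparison of volumes says nothing about it.

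Theorems 1 and 2 below show that the threshold is exactly $d$ when diameters are measured at the training vectors. Theorem 3 shows that it is exactly two when they are measured at a new vector from the source.

The positive results rest on an estimate of the probability that many random simplices are pairwise disjoint (Proposition 1). In the plane this estimate follows from the theorem of Ajtai, Chvátal, Newborn and Szemerédi [1] on crossing-free graphs. Dey and Pach [4] proved crossing inequalities for simplices in higher dimensions, but we know of no earlier version of Proposition 1 for $d\ge3$.

## 2 Results

Throughout, $d\ge2$, $P$ is a distribution on $\mathbb R^d$ with density $f$, and $X_1,X_2,\ldots$ are independent with distribution $P$. At stage $n$ the *training vectors* are $X_1,\ldots,X_n$. Their empirical distribution is $P_n$, and $N_n(U)=nP_n(U)$ is the number of them in $U$.

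A *quantizer* is a map $Q$ from $\mathbb R^d$ to a finite set of codewords in $\mathbb R^d$. Its cell at $x$ is $Q[x]=\{u:Q(u)=Q(x)\}$. For $r>0$ its empirical distortion is
$$D_{r,n}(Q)=\frac1n\sum_{i=1}^n\|Q(X_i)-X_i\|^r .$$
Given quantizers $Q_1,Q_2,\ldots$, let
$$\Lambda_n(m,\epsilon)=\{x:\ \operatorname{diam}(Q_n[x])>\epsilon,\ N_n(Q_n[x])\ge m\}$$
be the union of the long cells of $Q_n$ that contain at least $m$ training vectors.

**Theorem 1** *With probability one, every sequence of quantizers with convex cells such that $D_{r,n}(Q_n)\to0$ for some $r>0$ satisfies*
$$P_n(\Lambda_n(d,\epsilon))\to0\qquad\text{for every }\epsilon>0 .$$

The exceptional event does not depend on the quantizers, so they may be chosen from the data in any manner. The number $d$ cannot be lowered for any density.

**Theorem 2** *Let $1\le m\le d-1$. There are quantizers $Q_n$, determined by $X_1,\ldots,X_n$ and having convex cells with non-empty interior, such that with probability one $\max_{i\le n}\|Q_n(X_i)-X_i\|\to0$ and*
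$$P_n\{x:\ N_n(Q_n[x])=m,\ \operatorname{diam}(Q_n[x])>R\}\to1\qquad\text{for every }R<\infty .$$

Together the theorems give a sharp lower bound on the size of a counterexample.

**Corollary 1** *In the setting of Theorem 1, the number of cells of $Q_n$ that contain a training vector is at least*
$$\frac{n}{d-1}\,P_n\{x:\operatorname{diam}(Q_n[x])>\epsilon\}-o(n).$$
*The quantizers of Theorem 2 with $m=d-1$ attain this bound up to $o(n)$.* □

Nobel's shrinking cell condition weights the cells by $P$. For that condition the threshold does not depend on the dimension.

**Theorem 3** *With probability one, every sequence of quantizers with convex cells such that $D_{r,n}(Q_n)\to0$ for some $r>0$ satisfies $P(\Lambda_n(2,\epsilon))\to0$ for every $\epsilon>0$. In particular, if every cell of $Q_n$ also contains at least two training vectors, then*
$$P\{x:\operatorname{diam}(Q_n[x])>\epsilon\}\to0 .$$

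The slabs described in the introduction show that one training vector per cell is not enough.

**Remark:** Suppose that $P$ has bounded support, every cell is convex and contains at least two training vectors, and each codeword is the mean of the training vectors in its cell. By Theorem 3 and bounded convergence, vanishing empirical distortion then implies vanishing true distortion.

**Remark:** For $m\ge2$ the quantizers of Theorem 2 have cells that contain no training vector. This is unavoidable: Theorem 3 and Lemma E below imply that their occupied cells have total $P$-measure tending to zero. We do not claim that $d$ is the threshold within narrower classes, such as tree-structured quantizers.

The geometric estimate behind Theorems 1 and 3 is the following.

**Proposition 1** *Let $m\ge d$, and form $k$ groups of $m$ points each, all independent and uniform in a cube in $\mathbb R^d$. The convex hulls of the groups are pairwise disjoint with probability at most $(C/k)^{(m-1)k}$, where $C$ depends only on $d$ and $m$.*

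Only the constant can be improved, since the groups are consecutive in the first coordinate with probability $k!(m!)^k/(mk)!$.

In the proofs, $\lambda$ denotes Lebesgue measure in any dimension. The positive constants $c,C$ may change from line to line, and never depend on $n$ or $k$.

## 3 Proof of Proposition 1

Put $q=m-1\ge d-1$. For $d\times q$ matrices $V,W$ define
$$\Delta(V,W)=\det(VV^T+WW^T)^{1/2}.$$
This is the volume of the parallelotope spanned by the rows of $[V\ W]$.

The case $q=d$ of the next lemma is essentially an inequality of Gressman [7, Example 2]; see also Chen [3]. Theorem 1 requires $q=d-1$. The proof combines fiber symmetrization of sets of matrices (see Haddad [8]) with Gressman's method of passing from suprema to integrals.

**Lemma A** *If $g:\mathbb R^{d\times q}\to[0,1]$ is measurable with bounded support, then*
$$\iint g(V)g(W)\Delta(V,W)\,dV\,dW\ \ge\ c\Big(\int g\Big)^{2+1/q},\qquad c=c(d,q).$$

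**Proof:** We first show that every non-empty compact set $S$ of matrices satisfies
$$\lambda(S)\le C\Big(\max_{S\times S}\Delta\Big)^q. \tag{1}$$
By scaling, it suffices to prove that $\lambda(S)\le C$ when $\Delta\le1$ on $S\times S$.

Fix a closed ball about the origin, in the Frobenius norm, that contains $S$. Its non-empty compact subsets $T$ with $\Delta\le1$ on $T\times T$ form a compact family in the Hausdorff metric. Volume is upper semicontinuous, so the members of maximal volume form a non-empty compact subfamily. On this subfamily Hausdorff convergence implies $L^1$ convergence of indicator functions. We may therefore choose a member $T$ of maximal volume that minimizes $\int_T\|V\|^2dV$. Assume that $\lambda(T)>0$, as otherwise there is nothing to prove.

Fix a unit vector $u\in\mathbb R^d$, and write $V=V_0+u\xi^T$ with $u^TV_0=0$. Form a compact set $T^u$ by replacing each fiber $F=\{\xi:V_0+u\xi^T\in T\}$ with $(F-F)/2$. This set lies in the same ball. For fixed $V_0,W_0$, the function
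$$(\xi,\zeta)\mapsto\Delta(V_0+u\xi^T,\,W_0+u\zeta^T)$$
is a seminorm, because in an orthonormal basis containing $u$ only one row of $[V\ W]$ varies. Hence $\Delta\le1$ on $T^u\times T^u$.

The Brunn–Minkowski inequality gives $\lambda((F-F)/2)\ge\lambda(F)$. For compact $F$ of positive measure, equality forces $F$ to be a convex body with a center of symmetry [6]. By maximality, equality holds for almost every fiber. Up to null sets, $T^u$ is thus obtained by moving the center of each fiber to the origin. By minimality of the second moment, almost every center is already there.

It follows that the restriction of $\lambda$ to $T$ is invariant under $V\mapsto(I-2uu^T)V$ for every $u$. Its support $T_0\subseteq T$ is therefore invariant under left multiplication by all orthogonal matrices.

Let $s_1\ge\cdots\ge s_d\ge0$ be the square roots of the eigenvalues of $VV^T$. Put $p_j=s_1\cdots s_j$ and $A_j=\max_{T_0}p_j$, with $A_0=1$. Any $V,W\in T_0$ can be rotated within $T_0$ so that $VV^T$ is diagonal and decreasing, and $WW^T$ is diagonal and increasing. Then $\Delta(V,W)\ge p_j(V)p_{d-j}(W)$, so
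$$A_jA_{d-j}\le1\qquad(0\le j\le d). \tag{2}$$

Let $\ell=\min(d,q)$. The image of Lebesgue measure under $V\mapsto(s_1,\ldots,s_\ell)$ is a constant multiple of the left side below [5]:
$$\prod_{i<j\le\ell}(s_i^2-s_j^2)\prod_{i\le\ell}s_i^{|d-q|}\,ds_i\ \le\ p_\ell^{|d-q|+1}\prod_{j<\ell}p_j^2\ \prod_{j\le\ell}\frac{dp_j}{p_j}.$$
Integrate over $p_j\le A_j$, using $A_d\le1$ when $q\ge d$. In both cases (2) gives
$$\lambda(S)\le\lambda(T_0)\le C\prod_{j=1}^{d-1}A_j^2=C\prod_{j=1}^{d-1}A_jA_{d-j}\le C .$$
This proves (1).

Now suppose that $\int g>0$, and let $\mu$ have density $g/\int g$. By [7, Lemma 1], for any $N$-dimensional space of measurable functions there is a set of $\mu$-measure greater than $1/2$ on which every $\phi$ in the space satisfies $|\phi|\le2N\int|\phi|\,d\mu$. Apply this to the polynomials of degree at most $d$, and take a compact subset $S$ with $\mu(S)\ge1/2$. Since $g\le1$, we have $\lambda(S)\ge\frac12\int g$.

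By the Cauchy–Binet formula, $\Delta$ is the Euclidean norm of the vector of $d\times d$ minors of $[V\ W]$. Applying the polynomial bound to each minor, first in $V$ and then in $W$, gives $\max_{S\times S}\Delta\le C\iint\Delta\,d\mu\,d\mu$. The lemma now follows from (1). □

Let $K=(0,1)^d$. For $x,y\in K^m$, write $x\sim y$ if the convex hulls of the two $m$-tuples meet.

**Lemma B** *For measurable $\psi:K^m\to[0,1]$,*
$$\iint_{x\sim y}\psi(x)\psi(y)\,dx\,dy\ \ge\ c\Big(\int\psi\Big)^{2+1/q},\qquad c=c(d,q).$$

**Proof:** Represent $x=(x_0,\ldots,x_q)$ by $(x_0,V)$, where $V$ has columns $x_i-x_0$, and represent $y$ likewise by $(y_0,W)$. This change of variables preserves volume. Extend $\psi$ by zero.

Let $a,b$ be independent and uniform on the simplex $\{a\in\mathbb R^q:a_i\ge0,\ \sum a_i\le1\}$. When $\Delta(V,W)>0$, the density of $Va-Wb$ is at most $C/\Delta(V,W)$, because $\Delta$ is the Jacobian of the map $(a,b)\mapsto Va-Wb$. Partition $K$ into cubes $J$ of side $t$. Then
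$$\Delta(V,W)\,t^{-d}\sum_J\Pr\{x_0+Va\in J\}\Pr\{y_0+Wb\in J\}\le C, \tag{3}$$
and the left side vanishes if the two hulls are more than $t\sqrt d$ apart.

Put
$$g_J(V)=t^{-d}\int\psi(x_0,V)\Pr\{x_0+Va\in J\}\,dx_0 .$$
Then $0\le g_J\le1$ and $t^d\sum_J\int g_J=\int\psi$. By Lemma A and Jensen's inequality, the integral of the left side of (3) against $\psi(x)\psi(y)$ is
$$t^d\sum_J\iint g_J(V)g_J(W)\Delta(V,W)\,dV\,dW\ \ge\ c\Big(\int\psi\Big)^{2+1/q}.$$
Let $t\to0$. Since the hulls are compact, dominated convergence gives the result. □

The next argument is an entropy form of the Kleitman–Winston method [10] for counting independent sets in graphs.

**Proof of Proposition 1:** Let $Y$ have a bounded density $\rho$ on $K^m$, with differential entropy $h(\rho)$. Let $p=p(\rho)$ be the probability that $Y\sim Y'$ for an independent copy $Y'$. Lemma B with $\psi=t^{-1}\rho\,\mathbf 1\{\rho\le t\}$ gives
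$$\Pr\{\rho(Y)\le t\}^{2+1/q}\le C\,p\,t^{1/q}\qquad(t>0).$$
In particular $p>0$. Taking $t=p^{-q}e^{-s}$ shows that
$$\Pr\{-\log\rho(Y)\ge q\log p+s\}\le Ce^{-s/(2q+1)}.$$
Integration over $s>0$ yields $h(\rho)\le q\log p+C$, that is,
$$p(\rho)\ge c\,e^{h(\rho)/q}. \tag{4}$$

Let $H_k\subseteq(K^m)^k$ be the open set of configurations with pairwise disjoint hulls. Let $(Y_1,\ldots,Y_k)$ be uniform on $H_k$, and put $h_j=h(Y_j\mid Y_1,\ldots,Y_{j-1})$. These entropies are finite, since all joint densities are bounded and have bounded support.

Fix $j<k$ and condition on $Y_1,\ldots,Y_{j-1}$. By symmetry $Y_j$ and $Y_{j+1}$ have the same conditional density $\rho$. Their joint law is concentrated on a set of $\rho\otimes\rho$-measure $1-p(\rho)$. Their mutual information is therefore at least $-\log(1-p(\rho))\ge p(\rho)$. Averaging, and using (4) and Jensen's inequality, we get
$$h_j-h_{j+1}=I(Y_j;Y_{j+1}\mid Y_1,\ldots,Y_{j-1})\ge c\,e^{h_j/q}.$$
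Consequently $e^{-h_{j+1}/q}\ge e^{-h_j/q}+c/q$. As $h_1\le0$, it follows that $e^{-h_j/q}\ge cj$ for all $j\le k$. Hence
$$\lambda(H_k)=e^{h_1+\cdots+h_k}\le(c^kk!)^{-q}\le(C/k)^{(m-1)k}. \tag{5}$$
□

By scaling, (5) holds in any cube $K$, with $C$ depending also on $K$.

## 4 Proof of Theorem 1

Nobel's proof uses the fact that a small ball occupies a small fraction of a long convex set. We need an analogue for $d$-tuples of points that holds for unions of overlapping sets. Fix $2\le j\le d$ and $\delta>0$. Call $x\in(\mathbb R^d)^d$ *clustered* if $\|x_i-x_1\|<\delta$ for $2\le i\le j$.

**Lemma C** *Let $\mathcal U$ be any family of bounded open convex sets of diameter greater than $b>0$, and let $Z=\bigcup_{U\in\mathcal U}U^d$. Then*
$$\lambda\{x\in Z:x\text{ is clustered}\}\le C(\delta/b)^{j-1}\lambda(Z),\qquad C=C(d).$$

**Proof:** We use a Vitali covering argument. By the Lindelöf property and monotone convergence, we may take $\mathcal U$ to be finite.

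By John's theorem, each $U$ contains an open ellipsoid $E_U$ whose $d$-fold dilate about its center contains $U$. Write $E_U=z+T(B(0,1))$, where the vectors $Te_i$ are the semi-axes, with lengths $a_1(U)\ge\cdots\ge a_d(U)$. Note that $a_1(U)\ge b/(2d)$. Let $U^*\subseteq E_U^d$ consist of the tuples with $x_i=z+Ty_i$, where
$$\|y_i-e_i/2\|<\frac1{8d}\quad(i<d),\qquad\|y_d\|<\frac1{8d}.$$
Then $\lambda(U^*)=c\,\lambda(E_U)^d$.

The matrix with columns $y_1-y_d,\ldots,y_{d-1}-y_d,\ e_d/2$ is within $1/4$ of $I/2$ in operator norm, so its inverse has norm at most $4$. Hence, for every $x\in U^*$,
$$U\subseteq\Big\{x_d+\sum_{i<d}\alpha_i(x_i-x_d)+v:\ |\alpha_i|\le C,\ \|v\|\le Ca_d(U)\Big\}. \tag{6}$$
Suppose that $x\in U^*\cap U_0^*$ and $a_d(U)\le a_d(U_0)$. The ellipsoid $E_{U_0}$ contains each $x_i$ and a concentric ball of radius $a_d(U)$. By (6), $U$ lies in the dilate $C_0E_{U_0}$, where $C_0=C_0(d)$.

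Go through $\mathcal U$ in order of decreasing $a_d$. Retain $U$ if $U^*$ is disjoint from $U_0^*$ for every $U_0$ already retained. The sets $(C_0E_U)^d$, with $U$ retained, then cover $Z$. A ball of radius $\delta$ lies in a slab of width $2\delta$ orthogonal to the longest axis of $E_U$, so it occupies at most a fraction $C\delta/b$ of $C_0E_U$. The clustered part of $Z$ thus has measure at most
$$C(\delta/b)^{j-1}\sum_{U\text{ retained}}\lambda(U^*)\le C(\delta/b)^{j-1}\lambda(Z).\qquad\square$$

In the rest of the paper, a choice of $L>0$ determines
$$\Gamma=\{x\in(-L,L)^d:f(x)\le L\},\qquad K=(-L-1,L+1)^d,\qquad\nu=P(\,\cdot\cap\Gamma).$$
Thus $\nu\le L\lambda$, and $P(\Gamma^c)\to0$ as $L\to\infty$.

**Lemma D** *Let $2\le j\le d$ and $b,\delta,v>0$. Outside an event of probability at most*
$$\big[\,C\,n^j(\delta/b)^{j-1}k^{-d}v^{j-d}\,\big]^k,\qquad C=C(d,L),$$
*there do not exist $k$ pairwise disjoint convex subsets of $K$ each of which*

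* *has diameter greater than $b$,*
* *contains $j$ training vectors lying in $\Gamma$ at mutual distances less than $\delta$, and*
* *if $j<d$, has volume greater than $v$.*

**Proof:** For $0\le l\le k$, let $G_l$ be the set of $(x^1,\ldots,x^k)\in(K^d)^k$ with two properties. First, $x^1,\ldots,x^l$ are clustered. Second, there are pairwise disjoint open convex sets $U_i\subseteq K$ of diameter greater than $b$ with $x^i\in U_i^d$. Each $G_l$ is open, and $G_0\subseteq H_k$ with $m=d$.

Fix all the tuples other than $x^l$. The resulting section of $G_{l-1}$ is either empty or the union of $U^d$ over all possible choices $U$ of $U_l$. The section of $G_l$ is its clustered part. Lemma C and Fubini's theorem give $\lambda(G_l)\le C(\delta/b)^{j-1}\lambda(G_{l-1})$. By (5),
$$\lambda(G_k)\le\big[\,C(\delta/b)^{j-1}k^{1-d}\,\big]^k .$$

Take an ordered list of $jk$ distinct indices whose training vectors lie in $\Gamma$, and put these vectors in the first $j$ positions of $k$ tuples. Consider the measure of the set of ways to fill the other $(d-j)k$ positions so as to obtain an element of $G_k$. When $j=d$ this is the indicator of $G_k$. Let $Y$ be the sum of these measures over all lists. Then $EY\le(Ln)^{jk}\lambda(G_k)$.

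Suppose that the sets in the statement exist. They contain compact convex sets with the same three properties, and these have disjoint open convex neighborhoods in $K$. Each ordering of the sets contributes at least $v^{(d-j)k}$ to $Y$. Thus $Y\ge k!\,v^{(d-j)k}$, and Markov's inequality completes the proof. □

**Proof of Theorem 1:** Fix rational $\epsilon,\gamma\in(0,1)$. Choose $L$ with $P(\Gamma^c)<\gamma$, and put $k=\lceil\gamma n\rceil$. Apply Lemma D with $j=d$, $b=\epsilon/4$, and $2\delta$ in place of $\delta$. For a sufficiently small $\delta<\epsilon/8$, independent of $n$, its bound is at most $2^{-k}$.

With probability one, for all large $n$ the conclusion of Lemma D holds and $P_n(\Gamma^c)<\gamma$. Also, with probability one no $d+1$ training vectors lie on a hyperplane. None of these events involves the quantizers.

Suppose that $D_{r,n}(Q_n)\to0$. Call $X_i$ *good* if $X_i\in\Gamma$ and $\|X_i-Q_n(X_i)\|<\delta$, and *bad* otherwise. For large $n$ there are at most $2\gamma n$ bad vectors.

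Let $U\subseteq\Lambda_n(d,\epsilon)$ be a cell with $g$ good vectors. If $g<d$, then $U$ contains a bad vector, and $N_n(U)$ is at most $d$ times the number of its bad vectors.

If $g\ge d$, we claim that $U\cap K$ contains $\lfloor g/d\rfloor$ disjoint convex sets, each of diameter greater than $\epsilon/4$ and each containing $d$ good vectors. Fix a good vector $x\in U$. All the good vectors of $U$ are within $2\delta$ of one another. By convexity there is $z\in U\cap K$ with $\|z-x\|=\epsilon/2$. If $g<2d$, the set $U\cap K$ itself proves the claim.

If $g\ge2d$, then $U$ has non-empty interior. Move $z$ slightly within $U\cap K$ so that it lies on no line through two good vectors and $\|z-x\|>\epsilon/4+2\delta$. The good vectors of $U$ lie in the open half-space $\langle y-z,x-z\rangle>0$. For a generic vector $u$, the function
$$\phi(y)=\frac{\langle y-z,u\rangle}{\langle y-z,x-z\rangle}$$
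takes distinct values at them. Choose $\lfloor g/d\rfloor$ disjoint intervals, each containing $d$ of these values. Their preimages in the half-space, intersected with $U\cap K$, are disjoint and convex. Each contains the segment $(z,y]$ for a good vector $y$, so has diameter greater than $\epsilon/4$. This proves the claim.

By Lemma D, the sum of $\lfloor g/d\rfloor$ over these cells is at most $k-1\le\gamma n$. Since $g\le2d\lfloor g/d\rfloor$ when $g\ge d$, for all large $n$ we have
$$N_n(\Lambda_n(d,\epsilon))\le d\cdot2\gamma n+2d\cdot\gamma n=4d\gamma n .$$
Intersecting the countably many events of probability one proves the theorem. □

## 5 Proof of Theorem 2

For $m=1$, cut between consecutive first coordinates of the training vectors, and use these vectors as codewords. From now on let $2\le m\le d-1$.

We will arrange almost all the training vectors in small, nearly collinear groups. The groups must be thin enough that their extensions rarely meet, yet plentiful enough to cover the sample. Both requirements can be met when $m<d$.

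We use the theorem of Pippenger and Spencer [15] in the following form (see also [9]). *Given $m$ and $\gamma>0$, the following holds for all large $\ell$. If each vertex of an $m$-uniform hypergraph lies in at most $\ell$ edges, and any two edges share at most one vertex, then the edges can be partitioned into at most $(1+\gamma)\ell$ matchings.*

Fix $0<\delta<1<R$. Given $m$ distinct points of diameter at most $\delta$, define their *needle* to be their convex hull, dilated about their mean to have diameter $R$. Let $M_n=M_n(\delta,R)$ be the largest number of such groups of training vectors whose needles are pairwise disjoint. Clearly $M_n\le n/m$. We will show that
$$EM_n/n\to1/m. \tag{7}$$

Since $m<d$, we have $(d-1)(m-2)<(d-2)(m-1)$. Thus we may choose $w=n^{-a}$, with $a$ slightly larger than $1/(d-2)$, so that, writing $\tau=nw^{d-1}$,
$$nw^{d-2}\to0,\qquad\tau\to0,\qquad n\tau^{m-2}\to\infty. \tag{8}$$

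Fix a small $\gamma>0$ and choose $L$ with $P(\Gamma^c)<\gamma$. Constants in this section may depend on all the fixed parameters. Tile $\mathbb R^d$ by a grid of boxes with sides $\delta/2,w,\ldots,w$, and apply a uniformly random rotation $O$. For large $n$ the boxes have diameter at most $\delta$, so those meeting $\Gamma$ lie in $K$. Call a box $B$ *heavy* if $\nu(B)\ge\kappa\lambda(B)$, where $\kappa=\gamma/\lambda(K)$. The heavy boxes have total $\nu$-measure at least $1-2\gamma$.

Define the symmetric function
$$\varphi(x_1,\ldots,x_m)=\mathbf 1\Big\{\min_{i\ne j}\|x_i-x_j\|\ge\sigma\Big\}\ E_O\sum_{B\text{ heavy}}\frac{\mathbf 1\{x_1,\ldots,x_m\in B\cap\Gamma\}}{\nu(B)^{m-1}} .$$
For a sufficiently small constant $\sigma>0$ it has four properties.

(a) For every $x_1$, $\int\varphi\,dP(x_2)\cdots dP(x_m)\le1$. This is immediate from the definition.

(b) The integral $\mu=\int\varphi\,dP^m$ is at least $1-3\gamma$. Without the first indicator it would be at least $1-2\gamma$. In a heavy box, two independent points from $\nu(\cdot\mid B)$ are within $\sigma$ of each other with probability at most $4L\sigma/(\kappa\delta)$.

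(c) $\varphi\le Cw^{-(d-1)(m-2)}$. Two points at distance at least $\sigma$ can share a box only if its long axis is within angle $Cw$ of their line. This has probability at most $Cw^{d-1}$, and heavy boxes satisfy $\nu(B)\ge cw^{d-1}$.

(d) If $\varphi(x)>0$, the needle of $x$ lies within $Cw$ of the line through any two of the $x_i$. This holds for the points themselves, which are $\sigma$-separated and share a box, and the dilation factor is at most $R/\sigma$.

Fix an integer $\ell\ge1/\gamma$ large enough for the Pippenger–Spencer theorem. Given the sample, make each $m$-subset $I$ of $\{1,\ldots,n\}$ an edge, independently, with probability
$$\ell\,\varphi(X_I)\Big/\binom{n-1}{m-1}\ \le\ \frac C{n\tau^{m-2}} .$$
By (8) this is less than one for large $n$. The expected number of edges is $\ell\mu n/m$. We bound three kinds of defect.

*Edges sharing several vertices.* Suppose that two edges share exactly $j$ vertices, where $2\le j<m$. By (d), all their $2m-j$ points lie in $\Gamma$ and within $Cw$ of the line through two shared points. The expected number of such pairs is at most
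$$C\,n^{2m-j}\,w^{(d-1)(2m-j-2)}\,(n\tau^{m-2})^{-2}=C\tau^{2-j}=o(n).$$

*Disjoint edges whose needles meet.* Fix $x$ with $\varphi(x)>0$. By (d), its needle is covered by $C/w$ balls of radius $Cw$. If $\varphi(y)>0$ and the needle of $y$ meets one of these balls, with center $z$, then the line through $y_1,y_2$ passes within $Cw$ of $z$. The pairs $(y_1,y_2)\in K^2$ with this property have measure at most
$$C\int_K\Big(\frac{w}{\|y_1-z\|}\Big)^{d-1}dy_1\le Cw^{d-1}.$$
By (c) and (d), $\int\varphi(y)\,dP(y_3)\cdots dP(y_m)\le C$. The tuples $y$ whose needle meets that of $x$ therefore have $\varphi\,dP^m$-measure at most $Cw^{d-2}$. The expected number of pairs of this kind is at most $Cn^2w^{d-2}=o(n)$.

*Large degrees.* Let $Z_i$ be the degree of vertex $i$, so that $EZ_i=\ell\mu$. By (a), pairs of edges meeting only in $i$ contribute at most $\ell^2$ to $EZ_i(Z_i-1)$. By symmetry and the first estimate, the other pairs contribute $o(1)$. Thus
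$$E(Z_i-\ell)^2\le2\ell^2(1-\mu)+\ell+o(1)\le7\gamma\ell^2+o(1),$$
and $E(Z_i-\ell)_+\le3\ell\sqrt\gamma$ for large $n$.

Delete both edges of every pair of the first two kinds. Then delete at most $(Z_i-\ell)_+$ edges at each vertex $i$, so that no degree exceeds $\ell$. The expected number of remaining edges is at least
$$\frac{\ell n}m\,(1-3\gamma-3m\sqrt\gamma)-o(n).$$
These edges can be partitioned into at most $(1+\gamma)\ell$ matchings, and the needles of any one matching are pairwise disjoint. Taking the largest matching gives
$$\liminf_{n\to\infty}\frac{m\,EM_n}n\ge\frac{1-3\gamma-3m\sqrt\gamma}{1+\gamma}.$$
Letting $\gamma\to0$ proves (7).

Choose $\delta_n\to0$ and $R_n\to\infty$ so slowly that (7) holds for $M_n=M_n(\delta_n,R_n)$. Changing one training vector changes $M_n$ by at most one. The bounded differences inequality [12] gives $\Pr\{|M_n-EM_n|>tn\}\le2e^{-2t^2n}$, so $mM_n/n\to1$ with probability one.

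It remains to turn the needles into cells. Almost surely the training vectors are in general position, so each needle contains only its own $m$ vectors. Enclose the $M_n$ needles in the interiors of pairwise disjoint compact convex polytopes that contain no further training vectors. Take their facet hyperplanes, together with the hyperplanes of a finite grid of cubes of diameter $\delta_n$ whose union contains the sample in its interior.

Choose a vector parallel to none of these hyperplanes, and assign each hyperplane to the side into which that vector points. The resulting half-spaces cut $\mathbb R^d$ into finitely many convex pieces, each with non-empty interior. For each polytope, merge the pieces that lie in all its inward facet half-spaces. Their union is convex, contains the needle, and lies in the polytope.

Use the mean of its training vectors as the codeword of each merged cell, and any of its own points as the codeword of each other cell. Every training vector is then reproduced with error at most $\delta_n$. Moreover, $mM_n$ of them lie in cells of diameter at least $R_n$ that contain exactly $m$ training vectors. □

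## 6 Proof of Theorem 3

Lemma D bounds the number of long cells of appreciable volume. To bound their probability we use Proposition 1 again, now with $m=d+1$. Call a set *empty* if it contains no training vector.

**Lemma E** *For every $\gamma>0$ there is $\beta>0$ such that, with probability one, for all large $n$ every family of at most $\beta n$ pairwise disjoint empty open convex sets has total $P$-measure at most $2\gamma$.*

**Proof:** Choose $L$ with $P(\Gamma^c)<\gamma$. Constants in this proof depend only on $d,\gamma,L$. Put $k=\lceil\beta n\rceil$ and $p=\gamma/(3k)$.

Suppose that some such family has total probability greater than $2\gamma$. Intersect its members with $K$. Slice each by parallel hyperplanes into open pieces of $\nu$-measure $p$, leaving a remainder of measure less than $p$. This yields more than $2k$ pieces, and at most $k$ of them have volume greater than $\lambda(K)/k$. We obtain $k$ disjoint empty open convex sets $U\subseteq K$ with
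$$\nu(U)=p,\qquad p/L\le\lambda(U)\le\lambda(K)/k .$$

For each such $U$, we claim that the tuples in $U^{d+1}$ whose hull has probability at least $c/k$ form a set of measure at least $ck^{-(d+1)}$. Use affine coordinates in which $B(0,1)\subseteq U\subseteq B(0,d)$. The set $(1-t)U$ omits at most a fraction $dt$ of the volume of $U$. For a small constant $t>0$, it therefore has $\nu$-measure at least $p/2$.

Cover $(1-t)U$ by a bounded number of balls of radius $t/(4d)$ centered in it. One of them, with center $z$, has probability at least $c/k$, and $B(z,t)\subseteq U$ by convexity. Take a regular simplex with center $z$ and circumradius $t/2$. Its inradius is $t/(2d)$. If each vertex is moved by less than $t/(4d)$, the simplex stays in $U$ and still contains $B(z,t/(4d))$. The tuples so obtained make up a fixed positive fraction of $U^{d+1}$, which proves the claim.

Take $m=d+1$. Let $Y$ be the measure of the set of configurations in $H_k$ whose hulls are all empty and each have probability at least $c/k$. The union of these disjoint hulls has probability at least $c$, so (5) gives
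$$EY\le(C/k)^{dk}e^{-cn}.$$
If the supposed family exists, the claim gives $Y\ge k!\,(ck^{-(d+1)})^k$. By Markov's inequality this has probability at most $C^ke^{-cn}$, which is summable in $n$ when $\beta$ is small. □

**Proof of Theorem 3:** Fix rational $\epsilon,\gamma\in(0,1)$ and take $\beta\le\gamma$ from Lemma E. Now choose $L$ with $P(\Gamma^c)<\beta/6$. Apply Lemma D with
$$j=2,\qquad k=\lceil\beta n/6\rceil,\qquad b=\epsilon/4,\qquad v=\gamma/(Ln),$$
and with $2\delta$ in place of $\delta$. The quantity $n^2k^{-d}v^{2-d}$ is bounded in $n$. We may therefore fix $\delta>0$ so small that the bound in Lemma D is at most $2^{-k}$ and $4dL\lambda(K)\delta/\epsilon\le\gamma$. With probability one, the conclusions of Lemmas D and E hold for all large $n$, and $P_n(\Gamma^c)\to P(\Gamma^c)$.

Suppose that $D_{r,n}(Q_n)\to0$, and define good and bad vectors as in Section 4. For large $n$ there are at most $\beta n/6$ bad vectors.

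The set $\Lambda_n(2,\epsilon)$ consists of at most $n$ cells. Those that miss $\Gamma$ or satisfy $\lambda(U\cap K)\le v$ have total $\nu$-measure at most $nLv=\gamma$. Let $\mathcal A$ be the family of the others. Each $U\in\mathcal A$ has $\operatorname{diam}(U\cap K)\ge\epsilon/2$, and contains either a bad vector or two good ones. By Lemma D,
$$|\mathcal A|\le\beta n/6+(k-1)\le\beta n/3 .$$

For $U\in\mathcal A$, choose a direction $u$ in which $U\cap K$ has width at least $\epsilon/2$. Consider any section of $U\cap K$ orthogonal to $u$. The cones joining it to the two extremes in direction $u$ show that its $(d-1)$-volume is at most $2d\lambda(U\cap K)/\epsilon$. The closed slab of width $2\delta$, orthogonal to $u$ and centered at the codeword of $U$, therefore occupies at most a fraction $4d\delta/\epsilon$ of $U\cap K$. It contains all the good vectors of $U$. The parts of the cells lying in their slabs have total $\nu$-measure at most $\gamma$.

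From the interior of each $U\cap K$, remove its slab and the hyperplanes orthogonal to $u$ through its bad vectors. What remains is a family of at most $2|\mathcal A|+\beta n/6\le\beta n$ disjoint empty open convex sets. By Lemma E their total probability is at most $2\gamma$. Adding the contributions gives
$$P(\Lambda_n(2,\epsilon))\le P(\Gamma^c)+\gamma+\gamma+2\gamma\le5\gamma$$
for all large $n$. As $\epsilon$ and $\gamma$ range over a countable set, the theorem follows. □
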